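# A short proof of linear convergence for stochastic block-coordinate Frank-Wolfe with Short Step Chain on strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an average of smooth, strongly convex functions over a product of compact convex sets. For polytopes, Da Villa proved that the stochastic block-coordinate Frank-Wolfe method with Short Step Chain converges linearly in expectation, with parallel or Gauss-Southwell block selection. The hypotheses are an angle condition, finite termination of the chains and geometrically growing batches. We give a short, self-contained proof under these hypotheses, based on one inequality for a single chain and on the variance of a sample mean. The argument also allows smaller batches and covers random block selection.

## Introduction

The Frank-Wolfe (FW) method [5] handles constraints by linear minimization instead of projection. Its Away-Step and Pairwise variants converge linearly for smooth, strongly convex objectives on polytopes [10]. We are concerned with the empirical risk minimization problem

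$$\min_{x\in\mathcal P}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal P=\mathcal P_1\times\dots\times\mathcal P_l\subset\mathbb R^p. \tag{0.1}$$

Here one would like both to sample the gradient, as in [8], and to work on each block separately, as in [11].

The obstacle is that a step may be cut short by the constraints and make almost no progress. The block-coordinate analysis in [7] assumes that the probability of such steps decays geometrically. The Short Step Chain (SSC) of Rinaldi and Zeffiro [12, 13] instead merges consecutive short steps into one iteration. Bomze, Rinaldi and Zeffiro [1] analyzed the SSC on product domains with exact gradients.

Da Villa [3, Theorems 3.2.6 and 3.2.8] then proved linear convergence in expectation with sampled gradients, for parallel and Gauss-Southwell (GS) selection. The $f_i$ are assumed smooth and strongly convex, the directions satisfy an angle condition, the chains terminate, and the batches grow geometrically. That proof, the only one we know of, has three layers.

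1. An analysis of the ways in which a chain can stop produces an auxiliary point with small projected gradient. In [12, Proposition 4.1] this takes four cases.
2. Five lemmas adapted from [1] combine the auxiliary points of all blocks with a Kurdyka-Łojasiewicz (KL) inequality. They give a contraction for each sampled objective.
3. The empirical process bounds of [8], based on bracketing numbers and concentration, compare consecutive sampled objectives and their minima.

We replace the first two layers with a single inequality, Lemma 2.2.1, whose proof has no case analysis. It is stated at the starting point of the chain, so it can simply be summed over the blocks. The third layer is then unnecessary. We follow the true objective $F$ throughout, and the sampling error matters only at the current iterate, which is independent of the new batch. No result from the papers above is used in the proof.

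Under the same assumptions on the functions and the chains, we obtain slightly more than [3]. For its rate $\bar q$, batches of size $\lceil\bar q^{-k}\rceil$ suffice in place of $\lceil\bar q^{-4k-4}\rceil$. Random block selection, left open in [3], is covered as well.

Several ingredients are borrowed. Lemma 1.2.1 is a version of the inexact oracle bounds of Devolder, Glineur and Nesterov [4]. Bounding the optimality gap by a separable quadratic model is familiar from proximal methods (see [9]). The treatment of growing batches follows [6] and [2, Section 5]. Two observations in the proof of Lemma 2.2.1 come from [12], and we identify them after that proof.

Chapter 1 deals with the sampled gradient and Chapter 2 with the SSC on one block. Chapter 3 describes the algorithm, proves its convergence and recovers the statements of [3].

## Notation and preliminaries

Subscripts on vectors denote blocks, and superscripts in parentheses denote iterations. The norm is Euclidean. We write $\hat d=d/\|d\|$ for $d\ne0$, and $\hat 0=0$.

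The sets $\mathcal P_j$ are nonempty, compact and convex, and $D$ is the diameter of $\mathcal P$. Each $f_i:\mathbb R^p\to\mathbb R$ is $\sigma_i$-strongly convex, with $\sigma_i>0$, and has an $L_i$-Lipschitz gradient. Let $x^*$ solve (0.1), and put

$$F^*=F(x^*),\qquad \sigma=\frac1n\sum_{i=1}^n\sigma_i,\qquad L=\frac1n\sum_{i=1}^nL_i,\qquad \kappa=\frac L\sigma\ge1 .$$

Averaging the usual quadratic bounds for the $f_i$ gives

$$\frac\sigma2\|u-x\|^2\le F(u)-F(x)-\langle\nabla F(x),u-x\rangle\le\frac L2\|u-x\|^2 . \tag{0.2}$$

Let $\mathcal C$ be compact and convex, and let $y\in\mathcal C$. We denote by $\pi_y(z)$ the norm of the projection of a vector $z$ onto the tangent cone $T_{\mathcal C}(y)$.

A *method* $\mathcal A$ on $\mathcal C$ assigns to $(y,z)$ a nonempty set of directions $\mathcal A(y,z)$, where $z$ plays the role of the negative gradient. This set is $\{0\}$ when $\pi_y(z)=0$. Otherwise, each selected direction $d$ is nonzero and comes with a maximal stepsize $\alpha_{\max}>0$ such that $y+\alpha_{\max}d\in\mathcal C$. The method satisfies the *angle condition* [13] with constant $\tau\in(0,1]$ if

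$$\langle z,\hat d\rangle\ge\tau\,\pi_y(z)\qquad\text{for all } y\in\mathcal C,\ \text{all } z,\ \text{and all } d\in\mathcal A(y,z).$$

If $v$ is the projection of $z$ onto $T_{\mathcal C}(y)$, then $z-v$ lies in the polar cone. Hence $\langle z,u-y\rangle\le\langle v,u-y\rangle\le\pi_y(z)\|u-y\|$ for $u\in\mathcal C$. The angle condition therefore gives $\langle z,d\rangle\ge0$ and

$$\tau\langle z,u-y\rangle\le\langle z,\hat d\rangle\,\|u-y\|\qquad\text{for all }u\in\mathcal C . \tag{0.3}$$

We also use the elementary inequality

$$as-\frac c4s^2\le\frac{a^2}{c}\qquad(a,s\in\mathbb R,\ c>0). \tag{0.4}$$

## Chapter 1. Stochastic gradients

### 1.1 The sampling error

The algorithm uses an estimate $g$ of $\nabla F(x)$ and an estimate $\lambda>0$ of $L$. We measure both errors with the single number

$$\eta=\|g-\nabla F(x)\|+D\,|\lambda-L| . \tag{1.1.1}$$

By compactness, the following constant is finite:

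$$V=\max_{x\in\mathcal P}\ \frac1n\sum_{i=1}^n\Big(\|\nabla f_i(x)-\nabla F(x)\|^2+D^2(L_i-L)^2\Big).$$

Fix $x\in\mathcal P$. Let $\xi_1,\dots,\xi_m$ be independent and uniform in $\{1,\dots,n\}$, and take $g=\frac1m\sum_i\nabla f_{\xi_i}(x)$ and $\lambda=\frac1m\sum_iL_{\xi_i}$. Both estimates are unbiased, and averaging $m$ independent copies divides the variance by $m$. Since $(a+c)^2\le2a^2+2c^2$, we get

$$\mathbb E\,\eta^2\le\frac{2V}{m}. \tag{1.1.2}$$

### 1.2 Quadratic bounds with errors

The bounds (0.2) survive the use of estimates, with weaker constants and an error of order $\eta^2$.

**Lemma 1.2.1.** *Let $x,u\in\mathcal P$, $g\in\mathbb R^p$ and $\lambda>0$, and define $\eta$ by (1.1.1). Then*

$$\frac{\lambda}{4\kappa}\|u-x\|^2-\frac{\eta^2}{\sigma}\ \le\ F(u)-F(x)-\langle g,u-x\rangle\ \le\ \frac{3\lambda}{4}\|u-x\|^2+\frac{\eta^2}{L}. \tag{1.2.1}$$

*Proof.* Call the middle expression $R$, and put $e=\|g-\nabla F(x)\|$ and $s=\|u-x\|\le D$. By (0.2) and Cauchy-Schwarz, $\frac\sigma2s^2-es\le R\le\frac L2s^2+es$. Using $\kappa\ge1$ and (0.4), we obtain

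$$R-\frac{3\lambda}4s^2\le es+\frac34(L-\lambda)s^2-\frac L4s^2\le\eta s-\frac L4s^2\le\frac{\eta^2}L,$$

$$\frac{\lambda}{4\kappa}s^2-R\le es+\frac{\lambda-L}{4\kappa}s^2-\frac\sigma4s^2\le\eta s-\frac\sigma4s^2\le\frac{\eta^2}\sigma.\qquad\square$$

## Chapter 2. The Short Step Chain on one block

### 2.1 The SSC procedure

The SSC [12, 13] follows a method $\mathcal A$ on $\mathcal C$ from a point $x$, keeping the vector $z$ fixed. Given $\lambda>0$, the trust region for the direction $d^{(t)}$ is

$$\Omega^{(t)}=\Big\{w:\ \lambda\|w-x\|^2\le\langle z,w-x\rangle,\quad \lambda\|w-x\|\le\langle z,\hat d^{(t)}\rangle\Big\}. \tag{2.1.1}$$

This is the intersection of two closed balls. The first has center $x+z/(2\lambda)$ and radius $\|z\|/(2\lambda)$. The second has center $x$ and radius $\langle z,\hat d^{(t)}\rangle/\lambda$.

> **Algorithm 1.** $\mathrm{SSC}(x,z,\lambda)$
>
> Start from $y^{(0)}=x$. For $t=0,1,\dots$
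>
> 1. Select $d^{(t)}\in\mathcal A(y^{(t)},z)$. If $d^{(t)}=0$, return $y^{(t)}$.
> 2. If $y^{(t)}\in\Omega^{(t)}$, let $\beta^{(t)}=\max\{\beta\ge0:\ y^{(t)}+\beta d^{(t)}\in\Omega^{(t)}\}$. Otherwise let $\beta^{(t)}=0$.
> 3. Set $\alpha^{(t)}=\min\{\alpha^{(t)}_{\max},\beta^{(t)}\}$ and $y^{(t+1)}=y^{(t)}+\alpha^{(t)}d^{(t)}$.
> 4. If $\alpha^{(t)}=\beta^{(t)}$, return $y^{(t+1)}$.

All points of the chain belong to $\mathcal C$. By the definition of $\beta^{(t)}$, a point returned in Step 4 is not an interior point of $\Omega^{(t)}$.

### 2.2 The progress of a chain

We show that the linear progress of a chain bounds, up to a constant factor, the best progress of a quadratic model over the whole of $\mathcal C$. The factor is

$$K=1+\frac1\tau+\frac{\kappa}{\tau^2}. \tag{2.2.1}$$

**Lemma 2.2.1.** *Let $\mathcal A$ satisfy the angle condition with constant $\tau$. Suppose that $\mathrm{SSC}(x,z,\lambda)$ terminates with output $y$, and put $\Delta=\langle z,y-x\rangle$. Then*

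$$\lambda\|y-x\|^2\le\Delta \tag{2.2.2}$$

*and*

$$\langle z,u-x\rangle-\frac{\lambda}{4\kappa}\|u-x\|^2\le K\Delta\qquad\text{for every }u\in\mathcal C. \tag{2.2.3}$$

*Proof.* Translate so that $x=0$, and let $y^{(0)},\dots,y^{(T)}=y$ be the chain. The first ball in (2.1.1) contains $0$ and does not depend on $t$, and no step leaves it. Also, $\langle z,y^{(t)}\rangle$ is nondecreasing in $t$. Hence

$$\lambda\|y^{(t)}\|^2\le\langle z,y^{(t)}\rangle\le\Delta\qquad(0\le t\le T). \tag{2.2.4}$$

This proves (2.2.2), and shows that $\|y^{(t)}\|\le r:=\sqrt{\Delta/\lambda}$. We claim that every $u\in\mathcal C$ satisfies

$$\langle z,u\rangle\le\Delta+\frac{\lambda r}{\tau}\big(\|u\|+r\big). \tag{2.2.5}$$

Suppose that some $u$ does not. By (0.3) and (2.2.4), every selected direction then satisfies

$$\langle z,\hat d^{(t)}\rangle\,\|u-y^{(t)}\|\ \ge\ \tau\big(\langle z,u\rangle-\Delta\big)\ >\ \lambda r\big(\|u\|+r\big)\ \ge\ \lambda r\,\|u-y^{(t)}\|,$$

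so that $\langle z,\hat d^{(t)}\rangle>\lambda r$. In particular no direction is zero, and the chain ends in Step 4. The first stepsize is positive, because $\alpha^{(0)}_{\max}>0$ and $\beta^{(0)}=\langle z,d^{(0)}\rangle/(\lambda\|d^{(0)}\|^2)>0$. Therefore

$$\lambda r^2=\Delta=\sum_{t<T}\alpha^{(t)}\langle z,d^{(t)}\rangle\ >\ \lambda r\sum_{t<T}\alpha^{(t)}\|d^{(t)}\|\ \ge\ \lambda r\|y\|. \tag{2.2.6}$$

This forces $\|y\|<r$. Consequently

$$\lambda\|y\|^2<\Delta=\langle z,y\rangle\qquad\text{and}\qquad\lambda\|y\|<\lambda r<\langle z,\hat d^{(T-1)}\rangle .$$

Thus $y$ is interior to $\Omega^{(T-1)}$, and Step 4 cannot have returned it. This contradiction proves (2.2.5).

Finally, (2.2.5), (0.4) and $\lambda r^2=\Delta$ give

$$\langle z,u\rangle-\frac{\lambda}{4\kappa}\|u\|^2\le\Big(1+\frac1\tau\Big)\Delta+\frac{\lambda r}\tau\|u\|-\frac{\lambda}{4\kappa}\|u\|^2\le\Big(1+\frac1\tau+\frac\kappa{\tau^2}\Big)\Delta.\qquad\square$$

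*Obs.* The bound (2.2.4) and the use of the triangle inequality in (2.2.6) appear in the fourth case of the proof of [12, Proposition 4.1]. Measuring the chain by $r$ instead of $\|y-x\|$ lets these two observations handle every kind of termination at once.

## Chapter 3. Analysis of the stochastic block-coordinate method

### 3.1 Stochastic variants with SSC

Each block $\mathcal P_j$ has its own method $\mathcal A_j$, which is used inside the SSC on that block. The batch sizes $m^{(k)}$ are fixed in advance. Ties are resolved by any fixed rule.

> **Algorithm 2.** Stochastic block-coordinate FW with SSC
>
> Start from $x^{(0)}\in\mathcal P$. For $k=0,1,\dots$
>
> 1. Draw $\xi_1,\dots,\xi_{m^{(k)}}$ uniformly from $\{1,\dots,n\}$, independently of each other and of the past.
> 2. Set $g^{(k)}=\frac1{m^{(k)}}\sum_i\nabla f_{\xi_i}(x^{(k)})$ and $L^{(k)}=\frac1{m^{(k)}}\sum_iL_{\xi_i}$.
> 3. For each block, define $y_j=\mathrm{SSC}(x_j^{(k)},-g_j^{(k)},L^{(k)})$ and $\Delta_j=\langle-g_j^{(k)},y_j-x_j^{(k)}\rangle$.
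> 4. Choose a set of blocks $\mathcal M^{(k)}$.
> 5. Set $x_j^{(k+1)}=y_j$ for $j\in\mathcal M^{(k)}$, and $x_j^{(k+1)}=x_j^{(k)}$ for the other blocks.

We consider three rules in Step 4, and attach a number $b$ to each.

- **Parallel** ($b=1$): all blocks are chosen.
- **Gauss-Southwell** ($b=l$): one block maximizing $\Delta_j$ is chosen.
- **Random** ($b=l$): one block is drawn uniformly, independently of the batch and of the past. Only its chain has to be computed.

*Obs.* The first two rules give Algorithms 8 and 9 of [3]. The selection line of Algorithm 9 is printed there with an exact gradient inside the SSC. We read it as the sampled gradient, in agreement with the lemmas of [3, Section 3.2], where $F$ is replaced throughout by the sampled objective.

### 3.2 Convergence analysis

One theorem covers all three rules.

**Theorem 3.2.1.** *Let $\{x^{(k)}\}$ be generated by Algorithm 2 for problem (0.1), with parallel, GS or random selection. Assume that:*

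- *every $f_i$ is $\sigma_i$-strongly convex with $L_i$-Lipschitz gradient;*
- *every $\mathcal A_j$ satisfies the angle condition with constant $\tau$;*
- *the SSC always terminates in finitely many steps.*

*Let $\rho=1-\frac1{4bK}$, with $K$ as in (2.2.1). If $q\in(\rho,1)$ and $m^{(k)}\ge q^{-k}$ for all $k$, then for every $k\ge0$*

$$\mathbb E\{F(x^{(k)})-F^*\}\le Cq^k,\qquad C=\max\Big\{F(x^{(0)})-F^*,\ \frac{5V}{2L(q-\rho)}\Big\}. \tag{3.2.1}$$

*Proof.* Put $h_k=F(x^{(k)})-F^*$. Fix $k$, write $x=x^{(k)}$, $g=g^{(k)}$ and $\lambda=L^{(k)}$, and define $\eta$ by (1.1.1). Let

$$S=\sum_{j=1}^l\Delta_j,\qquad S'=\sum_{j\in\mathcal M^{(k)}}\Delta_j=\langle-g,x^{(k+1)}-x\rangle .$$

Each rule gives $\mathbb E S'\ge\mathbb ES/b$. Indeed, $S'=S$ for parallel selection, $S'\ge S/l$ for GS selection, and $\mathbb ES'=\mathbb ES/l$ for random selection.

Summing (2.2.2) over the chosen blocks gives $\lambda\|x^{(k+1)}-x\|^2\le S'$. The upper bound in (1.2.1), with $u=x^{(k+1)}$, therefore yields

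$$h_{k+1}\le h_k-\frac{S'}4+\frac{\eta^2}L. \tag{3.2.2}$$

The lower bound in (1.2.1) with $u=x^*$, followed by (2.2.3) in each block, yields

$$h_k\le\sum_{j=1}^l\Big(\langle-g_j,x_j^*-x_j\rangle-\frac\lambda{4\kappa}\|x_j^*-x_j\|^2\Big)+\frac{\eta^2}\sigma\le KS+\frac{\eta^2}\sigma. \tag{3.2.3}$$

We take expectations in (3.2.2) and (3.2.3) and combine them through $\mathbb ES'\ge\mathbb ES/b$:

$$\mathbb Eh_{k+1}\le\rho\,\mathbb Eh_k+\Big(\frac1L+\frac1{4bK\sigma}\Big)\mathbb E\eta^2 .$$

Since $K\sigma\ge\kappa\sigma=L$, the coefficient of $\mathbb E\eta^2$ is at most $5/(4L)$. Since the batch is independent of $x$, (1.1.2) applies conditionally on $x$ and gives $\mathbb E\eta^2\le2Vq^k$. Hence

$$\mathbb Eh_{k+1}\le\rho\,\mathbb Eh_k+\frac{5V}{2L}q^k\le\rho\,\mathbb Eh_k+(q-\rho)Cq^k .$$

As $h_0\le C$, (3.2.1) follows by induction. $\square$

We now recover Theorems 3.2.6 and 3.2.8 of [3], with their rates and batch sizes. These are expressed through

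$$q^{(k)}=1-\frac{\sigma^{(k)}\tau^2}{4bL^{(k)}(1+\tau)^2},\qquad \sigma^{(k)}=\frac1{m^{(k)}}\sum_i\sigma_{\xi_i},$$

and the rate is written $\bar q=\max_kq^{(k)}$. The $q^{(k)}$ are random. However, $\bar q$ determines the batch sizes and is treated as a constant under the expectation, so we understand it as a fixed number that bounds the $q^{(k)}$. The largest value they can take,

$$1-\frac{\tau^2}{4b(1+\tau)^2}\,\min_i\frac{\sigma_i}{L_i},$$

is always such a number. The next statement covers it, and asks only that the bound hold with positive probability.

**Corollary 3.2.2.** *Make the three assumptions of Theorem 3.2.1. Let $\bar q\in(0,1)$ and $m^{(k)}=\lceil\bar q^{-4k-4}\rceil$, or more generally $m^{(k)}\ge\bar q^{-k}$. Suppose that $\sup_kq^{(k)}\le\bar q$ with positive probability. Then there is a deterministic constant $\bar C$ such that*

$$\mathbb E\{F(x^{(k+1)})-F^*\}\le\bar C\,\bar q^{\,k}\qquad\text{for every }k\ge0 .$$

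*Proof.* Since $m^{(k)}\to\infty$, the weak law of large numbers shows that $q^{(k)}$ tends in probability to

$$q_0=1-\frac{\tau^2}{4b\kappa(1+\tau)^2}.$$

If $\bar q<q_0$, then $\mathbb P(q^{(k)}\le\bar q)\to0$, contrary to the hypothesis. So $\bar q\ge q_0$. From $\kappa\ge1$ we also get

$$K\le\frac{\kappa(1+\tau+\tau^2)}{\tau^2}<\frac{\kappa(1+\tau)^2}{\tau^2},$$

which gives $\rho<q_0$. Theorem 3.2.1 thus applies with $q=\bar q$. $\square$

As observed in [8], a linear rate in expectation implies an almost sure one. With $q=\bar q$, the following statement contains Corollaries 3.2.7 and 3.2.9 of [3].

**Corollary 3.2.3.** *Under the hypotheses of Theorem 3.2.1, for every $\omega\in(q,1)$,*

$$\frac{F(x^{(k)})-F^*}{\omega^k}\to0\qquad\text{almost surely.}$$

*Proof.* The nonnegative series $\sum_k\omega^{-k}h_k$ has expectation at most $C\sum_k(q/\omega)^k<\infty$. It therefore converges almost surely, and its terms tend to zero. $\square$

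*Obs.* With $m^{(k)}=\lceil q^{-k}\rceil\le2q^{-k}$, the bound (3.2.1) reaches $\varepsilon$ after at most $2C/((1-q)\varepsilon)$ sampled gradients in total. The batch sizes and bound of [3] give a count of order $\varepsilon^{-4}$.

*Obs.* The proofs are unchanged if the SSC is run with the fixed constant $L$ instead of $L^{(k)}$. The second term of $\eta$ then vanishes.

*Obs.* On a polytope given as the convex hull of finitely many atoms, the Away-Step and Pairwise directions satisfy the angle condition, and their chains terminate [13, Proposition 3.1 and Section 4.2]. As in [3], these facts serve only to check the hypotheses for those two methods.

## Conclusions

For smooth, strongly convex sums, under the angle condition and finite termination of the SSC, the analysis reduces to two estimates. The linear progress of the chains bounds the decrease of $F$ from below, by (3.2.2), and the optimality gap from above, by (3.2.3). Both estimates hold up to a squared sampling error, which geometrically growing batches control. This proves the theorems of [3] without auxiliary points, KL inequalities or empirical processes, and extends them to smaller batches and random block selection. The argument uses strong convexity in (3.2.3), so it does not replace the local non-convex analysis of [1].
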